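# How Slowly Must Stochastic Fictitious Play Be Cooled?

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Brock, Marimon, Rust and Sargent (1988) conjectured that, under full rank and stability conditions, fictitious play with experimentation converges to Nash equilibrium with probability close to one if the noise level $\sigma_t$ starts high and falls like $1/\sqrt t$ or $1/\log t$. We show that for logit noise both rates are too fast, and we find the rate that works. For each $\varepsilon>0$ we construct a non-generic two-player game whose Jacobian is invertible everywhere and whose logit equilibrium is unique and globally stable at every noise level. If $\sigma_t(\log t)^\varepsilon$ is eventually nonincreasing, beliefs in this game almost surely fail to converge to the set of Nash equilibria. This holds from uniform initial beliefs, and from all initial beliefs when $t\sigma_t\to\infty$. Conversely, every finite game with a linearly stable path of logit equilibria has an $\varepsilon>0$ such that cooling no faster than $(\log t)^{-\varepsilon}$, from a high enough start, reaches the end of the path with probability close to one. In particular, the rate $1/\log\log t$ works in all such games.

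---

Players who respond to their opponents' past frequencies with a fixed amount of noise can at best learn an equilibrium of a perturbed game. To learn a Nash equilibrium they must in general let the noise vanish. Brock, Marimon, Rust and Sargent (1988), henceforth BMRS, proposed to regard the resulting process as a decentralized path-following method. At a high noise level, or temperature, the perturbed game has one equilibrium, which is easy to learn. If the temperature falls slowly, beliefs should follow this equilibrium until it becomes a Nash equilibrium. By analogy with simulated annealing, BMRS conjectured that the rates $1/\sqrt t$ or $1/\log t$ would do, given suitable full rank and stability conditions. They did not fix these conditions, but they discuss three: invertibility of the Jacobian at all beliefs and temperatures, local stability, and global stability of the associated differential equation.

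This paper determines the required rate for the extreme value noise used in their computations. Section 2 states the results. Section 3 constructs games that satisfy all three conditions, and Section 4 shows that no fixed power of $1/\log t$ is slow enough for all of them, however high the starting temperature. Section 5 shows that cooling more slowly than every such power succeeds whenever the path is linearly stable. The games of Section 3 are large and non-generic. They settle what the stability conditions can guarantee, and we make no claim that typical games need such slow cooling.

The idea of the lower bound is that beliefs are time averages, so their natural clock is $\log t$. On that clock logarithmic cooling is polynomial, and it pulls play off the equilibrium path by a power of $\sigma$. A logit response multiplies small signals by $1/\sigma$. A game can therefore measure the displacement, amplify it, and use it to start a cycle that stays switched off at any constant temperature. The upper bound rests on the fact that no game can be more than polynomially sensitive along a stable path. This is not evident, since logit probabilities can be exponentially small in $1/\sigma$. We deduce it from Ax's (1971) theorem on functional transcendence.

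The algorithm is now called stochastic fictitious play (Fudenberg and Kreps, 1993). At a fixed temperature it converges in several classes of games (Hofbauer and Sandholm, 2002), and it can fail when the perturbed equilibrium is unstable, as Benaïm and Hirsch (1999) showed for the game of Jordan (1993). In our games there is no unstable equilibrium at any temperature. With vanishing noise, Leslie and Collins (2006) obtain convergence to the equilibrium set in zero-sum and potential games without restricting the rate, and Benaïm and Faure (2013) prove that regret vanishes under polynomial cooling slower than $1/t$. The path of logit equilibria was studied by McKelvey and Palfrey (1995) and Turocy (2005). Gemp et al. (2021) follow it by re-solving at each temperature, and Compte (2023) studies its loss of stability as a barrier to learning. We know of no earlier determination of the cooling rate needed to follow a stable path. For simulated annealing the corresponding rate is a multiple of $1/\log t$ (Hajek, 1988).

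Several tools are borrowed. Our cycle is a variant of Jordan's game, and the proof that beliefs leave its center is in the spirit of Pemantle (1990). The tracking argument uses the frozen Lyapunov functions of Desoer (1969). Ax's theorem was recently used to prove that Gaussian mixtures have finitely many modes; see Améndola and Rodriguez (2026) and Okuno (2026), who credits the idea to Wang. We apply it in a residue field in order to get a quantitative bound.

## 2. Learning along a Path of Logit Equilibria

Consider a finite game. Let $S$ be the product of the players' simplices, and let $U_{ia}(p)$ be player $i$'s expected payoff from action $a$ at $p\in S$. Throughout, $\beta=1/\sigma$. Define

$$\Pi_{ia}(p,\beta)=\frac{e^{\beta U_{ia}(p)}}{\sum_b e^{\beta U_{ib}(p)}},\qquad F(p,\beta)=\Pi(p,\beta)-p,\qquad J=\partial F/\partial p .$$

Here $U$ is extended multilinearly outside $S$. Since $\Pi$ takes values in $S$, the directions normal to $S$ only add eigenvalues $-1$ to $J$. A zero of $F(\cdot,\beta)$ is a *logit equilibrium*. These are the Bayesian Nash equilibria of BMRS, and $J$ is their matrix (8).

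A *schedule* is a positive nonincreasing sequence $\sigma_t\to0$. The algorithm starts from beliefs $p(1)\in S$. At play $t$ the players draw actions independently from $\Pi(p(t),\beta_t)$. With $d(t)$ the profile of unit vectors representing these actions,

$$p(t+1)=p(t)+\frac{d(t)-p(t)}{t+1}. \tag{1}$$

**Definition.** A *stable path* is a continuous family $p^*(\beta)$, $0\le\beta<\infty$, of logit equilibria at which all eigenvalues of $J$ have negative real parts.

**Definition.** A game is *globally stable* if, for every $\beta>0$:

1. $J(p,\beta)$ is invertible at every $p\in S$;
2. there is exactly one logit equilibrium, and every solution of $\dot p=F(p,\beta)$ in $S$ converges to it;
3. at that equilibrium all eigenvalues of $J$ have real part at most $-1/2$.

A globally stable game has a stable path. At any fixed temperature the algorithm converges almost surely to its logit equilibrium, because the limit set of (1) is a compact invariant set of the differential equation (Benaïm, 1999).

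Let NE denote the set of Nash equilibria, and measure distance to it in the $\ell^1$ norm.

**Theorem 1.** *There is a constant $\rho>0$ such that for every $\varepsilon>0$ some globally stable two-player game has the following property. For every schedule with $\sigma_t(\log t)^\varepsilon$ eventually nonincreasing, the algorithm started from uniform beliefs satisfies*

$$\limsup_{t\to\infty}\ \operatorname{dist}(p(t),\mathrm{NE})\ge\rho\quad\text{almost surely.}$$

*If also $t\sigma_t\to\infty$, this holds from every $p(1)\in S$.*

Taking $\varepsilon=1$ gives one game in which $M/\sqrt t$ and $M/\log t$ both fail, for every $M$ and all initial beliefs.

**Theorem 2.** *Suppose a finite game, with any number of players, has a stable path. Then $p^*(\beta)$ converges to a Nash equilibrium $p^*(\infty)$, and there is an $\varepsilon>0$ with the following property. Let $\sigma_t$ be any schedule with $\sigma_t(\log t)^\varepsilon$ eventually nondecreasing. Under the schedule $M\sigma_t$, the probability that $p(t)\to p^*(\infty)$ tends to one as $M\to\infty$, uniformly in $p(1)$.*

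Since $\log\log(t+1)-\log\log t\sim1/(t\log t)$, the two theorems give an exact threshold.

**Corollary.** *Let $\sigma_t$ be a schedule for which $a=\lim_t\,(t\log t)\log(\sigma_t/\sigma_{t+1})$ exists in $[0,\infty]$. Run the algorithm from uniform beliefs with schedule $M\sigma_t$. If $a=0$, then in every game with a stable path the probability of convergence to a Nash equilibrium tends to one as $M\to\infty$. If $a>0$, then in some globally stable two-player game this probability is zero for every $M$.*

The index $a$ is $0$ for $1/\log\log t$, is $1$ for $1/\log t$, and is infinite for $1/\sqrt t$.

## 3. A Game That Is Stable at Every Temperature

Each of two players owns finitely many *switches* with settings $\pm1$. An action is a choice of setting for each of the player's switches. A *statistic* of a player is a real function $\phi$ of that player's action. We write $\bar\phi$ for its expectation under the belief $p$, and call its expectation under $\Pi(p,\beta)$ its *mean*.

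Each switch has an *input*, which is a statistic of the other player. A player's payoff is the sum, over his switches, of setting times input. Under $\Pi$ the switches are therefore independent, and a switch with input $\phi$ has mean $\tanh(\beta\bar\phi)$. One switch will also have a third setting.

Fix $\varepsilon>0$ and an integer $k>1+1/\varepsilon$, and put $K=21k$. The game has four parts.

**The gauge.** Player 1 owns $a_1,a_2$, with inputs $b_2$ and $\frac12-b_1$. Player 2 owns $b_1,b_2$, with inputs $a_2$ and $\frac12-a_1$. These form two biased games of matching pennies. Put

$$x=(\bar a_1-\tfrac12,\ \bar a_2),\qquad y=(\bar b_1-\tfrac12,\ \bar b_2),\qquad \Lambda(w)=(\tanh w_2-\tfrac12,\ -\tanh w_1).$$

The means of $(a_1-\frac12,a_2)$ and $(b_1-\frac12,b_2)$ are $\xi=\Lambda(\beta y)$ and $\eta=\Lambda(\beta x)$. The map $\Lambda$ is a diffeomorphism onto its image. It vanishes at $w^*=(0,h)$, where $h=\operatorname{artanh}\frac12$. Write $u\wedge v=u_1v_2-u_2v_1$ and define

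$$G(\xi)=\xi_1\operatorname{artanh}(\tfrac12+\xi_1)+\xi_2\operatorname{artanh}\xi_2,\qquad\text{so that}\qquad G(\Lambda(w))=\Lambda(w)\wedge w. \tag{2}$$

As we shall see, $G$ vanishes along the path of equilibria.

**The alarm.** Let $P$ be the Taylor polynomial of $G$ at $0$ of degree $K$, and set $Q(\xi)=P(\xi)^2+\|\xi\|^{2K+2}$, with the Euclidean norm. Near $0$,

$$|G|\le C\sqrt Q,\qquad Q\le 2G^2+C\|\xi\|^{2K+2}. \tag{3}$$

Give each player $2K+2$ further copies of each of his gauge switches, with the same inputs. By independence, a suitable linear combination of products of distinct copies is a statistic $q_1$ of player 1 with mean $Q(\xi)$. Likewise player 2 has a statistic $q_2$ with mean $Q(\eta)$.

Add switches $s_0,\dots,s_{4K}$, owned alternately, beginning and ending with player 1. The input of $s_0$ is $0$, and that of $s_j$ is $s_{j-1}$. This chain will detect very fast cooling. Give player 2 switches $e_1,e_2$ with input $q_1$, and $e_3,e_4$ with input $s_{4K}$. The alarm is his statistic $A=q_2+e_1e_2+e_3e_4$. Its mean is

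$$Q(\eta)+\tanh^2(\beta\bar q_1)+\tanh^2(\beta\bar s_{4K}). \tag{4}$$

**The amplifier.** Add switches $g_1,\dots,g_{2K+1}$, owned alternately, beginning and ending with player 1. The input of $g_1$ is $\kappa A$, where $\kappa>0$ is small, and that of $g_j$ is $g_{j-1}$. Write $g=g_{2K+1}$.

**The ring.** Player 2 owns $r_1,r_3$ and player 1 owns $r_2,r_4$. The inputs of $r_1,r_2,r_3,r_4$ are $-r_4,r_1,r_2,r_3$. The switch $r_1$ has a third setting, $0$, which contributes $4-5g$ to its owner's payoff. Its mean is therefore

$$\frac{-2\sinh(\beta\bar r_4)}{2\cosh(\beta\bar r_4)+e^{\beta(4-5\bar g)}}. \tag{5}$$

**Lemma 1.** *If $\kappa$ is small enough, the game is globally stable.*

**Proof.** The response $\Pi$ depends on $p\in S$ only through the beliefs about

$$(a_1,b_2),\ (b_1,a_2),\ q_1,\ s_0,\dots,s_{4K},\ A,\ g_1,\dots,g_{2K+1},\ (r_1,r_2,r_3,r_4).$$

Write $\Pi=\Psi\circ L$, where the linear map $L$ lists these beliefs. The nonzero eigenvalues of $(D\Psi)L$ are those of $L(D\Psi)$, the derivative of the listed means with respect to the listed beliefs. This matrix is block triangular. Its only nonzero diagonal blocks come from the three bracketed groups. Each is a single cycle whose entries have a negative product $-\gamma$, so its characteristic polynomial is $z^2+\gamma$ or $z^4+\gamma$. Hence $1$ is never an eigenvalue, which proves condition 1.

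Under $\dot p=F$, each belief $\bar\phi$ moves at the rate (mean of $\phi$) $-\ \bar\phi$. Each gauge pair is a planar system with divergence $-2$. It has exactly one rest point, since one response is increasing and the other decreasing, and this point is a sink. By Bendixson's criterion and the Poincaré–Bendixson theorem, all its solutions converge. The later beliefs in the list, up to $\bar g$, then converge in turn to limits that do not depend on the initial point.

We now bound these limits. By symmetry and uniqueness, $x=y=\xi=\eta$ and $\xi=\Lambda(\beta\xi)$. So $G(\xi)=0$ by (2). The implicit function theorem gives a solution of $\Lambda(w)=\sigma w$ near $w^*$ for small $\sigma$, so $\xi=O(\sigma)$. By (3), $Q(\xi)\le C\min(1,\sigma^{2K+2})$ for all $\sigma$. Also $\bar s_j=0$ for every $j$, and thus

$$0\le\bar g\le\kappa\beta^{2K+1}\bigl(Q(\xi)+\beta^2Q(\xi)^2\bigr)\le C\kappa$$

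uniformly in $\beta$. Choose $\kappa$ so that $C\kappa\le1/10$.

Along any solution, then, $4-5\bar g\ge3$ eventually. Since $\sinh u\le ue^u$ for $u\ge0$, the modulus of (5) is then at most $2\beta e^{-2\beta}|\bar r_4|$. Going once around the ring gives

$$\limsup|\bar r_4|\le2\beta^4e^{-2\beta}\limsup|\bar r_4|.$$

The factor is at most $32e^{-4}<1$. So the ring beliefs tend to zero, and $p$ converges. This proves condition 2.

At the equilibrium the gauge blocks have imaginary eigenvalues. The ring block has $\gamma\le2\beta^4e^{-3\beta}<1/4$, so its eigenvalues have real part at most $\gamma^{1/4}/\sqrt2<1/2$. This proves condition 3. ∎

## 4. Non-Convergence under Logarithmic Cooling

Fix a schedule as in Theorem 1. By Azuma's inequality and the Borel–Cantelli lemma, almost surely every statistic above satisfies

$$t\bar\phi(t)=\sum_{n<t}(\text{mean of }\phi\text{ at play }n)+O\bigl(\sqrt{t\log t}\bigr). \tag{6}$$

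In the next two lemmas, positive constants may depend on the game, the schedule and the sample path, but not on $t$. Let $\xi_n,\eta_n$ be the values of $\xi,\eta$ at play $n$. The first lemma says that play cannot stay very close to the equilibrium path while the temperature is falling.

**Lemma 2.** *Almost surely, for all large $t$ with $\sigma_t^K\ge t^{-1/5}$,*

$$\sum_{n<t}\bigl(Q(\xi_n)+Q(\eta_n)\bigr)\ge t\sigma_t^K .$$

**Proof.** Suppose that (6) holds and the inequality fails for arbitrarily large such $t$. Put $\nu=\sigma_t^k$ and $\delta=\nu^7$. Then $\delta^3=\sigma_t^K$ and $\delta\ge t^{-1/15}$. Call $n<t$ *good* if $Q(\xi_n)+Q(\eta_n)\le\delta^2$. At most $\delta t$ indices $n<t$ are not good.

Uniformly over good $n$, the vectors $\xi_n,\eta_n$ tend to zero as $t$ grows. Hence $v_n=\beta_ny(n)$ and $w_n=\beta_nx(n)$ tend to $w^*$, and (3) gives $G(\xi_n),G(\eta_n)=O(\delta)$.

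Let $X(n)=\sum_{i<n}\xi_i$ and $Y(n)=\sum_{i<n}\eta_i$. By (6), for $n\le t$,

$$X(n)=nx(n)+O(\delta t),\qquad Y(n)=ny(n)+O(\delta t). \tag{7}$$

By (2), $\xi_n\wedge Y(n)$ and $\eta_n\wedge X(n)$ are $O(\delta t)$ at good indices. They are $O(t)$ at the others. Therefore

$$\sum_{n<t}\bigl(|\xi_n\wedge Y(n)|+|\eta_n\wedge X(n)|\bigr)=O(\delta t^2). \tag{8}$$

The increment of $X\wedge Y$ is $\xi_n\wedge Y+X\wedge\eta_n+\xi_n\wedge\eta_n$. So $X(n)\wedge Y(n)=O(\delta t^2)$ for all $n\le t$.

Now restrict $n$ to the window $[\nu t,t]$. At good indices $x_2(n),y_2(n)\ge h\sigma_t/2\ge h\nu/2$, so (7) gives $X_2(n),Y_2(n)\ge c\nu^2t$. Every index in the window is within $O(\delta t)$ of a good one in the window. The bound therefore holds throughout the window, with a smaller $c$.

It follows that the slopes $\alpha=X_1/X_2$ and $\tilde\alpha=Y_1/Y_2$ differ by $O(\delta/\nu^4)=O(\nu^3)$. Moreover,

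$$|\alpha(n+1)-\alpha(n)|=\frac{|\xi_{n,1}-\alpha(n)\xi_{n,2}|}{X_2(n+1)}\le\frac{C}{\nu^2t}\left(\frac{|\xi_n\wedge Y(n)|}{\nu^2t}+\nu^3\right).$$

By (8), these increments sum to $O(\nu)$. Thus both slopes stay within $O(\nu)$ of one constant. By (7), so do the slopes of $v_n$ and $w_n$ at good indices.

The map $w\mapsto\bigl(w_1/w_2,\ G(\Lambda(w))\bigr)$ has derivative $\operatorname{diag}(1/h,3h/4)$ at $w^*$, so it has a Lipschitz local inverse. Consequently, at the good indices of the window, all the $v_n$ and $w_n$ lie within $O(\nu)$ of one point $w^\circ$ near $w^*$.

Then $\eta_n=\Lambda(w^\circ)+O(\nu)$ for all but $O(\nu t)$ indices $n<t$. By (7), $y(n)=\Lambda(w^\circ)+O(\nu)$ on $[t/4,t]$. At good indices in this range,

$$\sigma_n=y_2(n)/v_{n,2}=\Lambda_2(w^\circ)/w_2^\circ+O(\nu).$$

Choose good $n\in[t/4,t/3]$ and $n'\in[t/2,t]$. We have shown that $\sigma_n-\sigma_{n'}=O(\nu)$. The hypothesis on the schedule gives $\sigma_n\ge\sigma_{n'}(\log n'/\log n)^\varepsilon$, so $\sigma_n-\sigma_{n'}\ge c\sigma_t/\log t$. It also gives

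$$\nu=O\bigl(\sigma_t(\log t)^{-\varepsilon(k-1)}\bigr)=o(\sigma_t/\log t).$$

This is a contradiction. ∎

In every logit equilibrium $\bar g\le1/10$. Under cooling, the amplifier saturates instead.

**Lemma 3.** *Almost surely, $\bar g(t)\to1$.*

**Proof.** Let $\Theta_j(t)=\max(\sigma_t^{2K-j},t^{-2/5})$ for $0\le j\le2K$. We first show that $\bar A(t)\ge c\Theta_0(t)$ for large $t$. By (6), it suffices that the means (4), summed over $n<t$, are at least $ct\Theta_0(t)$. Put $u=\lceil t/2\rceil$.

*Case 1: $\sigma_u^K\ge u^{-1/5}$.* By Lemma 2, either $\sum_{n<u}Q(\eta_n)$ or $\sum_{n<u}Q(\xi_n)$ is at least $u\sigma_u^K/2$. In the latter event, (6) and $Q\ge0$ give $\bar q_1(n)\ge c\sigma_u^K$ on $[u,t]$. In either event the means (4) sum to at least $ct\sigma_u^{2K}\ge ct\Theta_0(t)$.

*Case 2: $\sigma_u^K<u^{-1/5}$.* Now $\beta_n\ge u^{1/(5K)}$ on $[u,t]$, and $\Theta_0(t)=O(t^{-2/5})$. Let $l=\lfloor t/\log^2t\rfloor$. The interval $[u,t)$ contains at least $(\log^2t)/5$ disjoint blocks of length $2l$.

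The process $n\bar s_0(n)$ is a simple random walk. In each block, with conditional probability bounded away from zero, it moves at least $3\sqrt l$ away from the origin in the first half, and stays within $2\sqrt l$ of that position in the second half. This follows from the central limit theorem and Kolmogorov's inequality. By Borel–Cantelli, almost surely for all large $t$ there is an interval $I_0\subset[u,t)$ of length $l$ on which $\bar s_0$ has constant sign and modulus at least $m_0=\sqrt l/t$.

Suppose $\bar s_j$ has constant sign and modulus at least $m_j\ge m_0$ on an interval $I_j\subset I_0$ of length at least $cl$. On $I_j$ the means of $s_{j+1}$ have constant sign and modulus at least $\mu=\frac12\min(1,u^{1/(5K)}m_j)$. Their cumulative sum is monotone there. According to its sign at the midpoint, it has constant sign and modulus at least $\mu|I_j|/4$ on either the first or the last fifth of $I_j$. Call that fifth $I_{j+1}$.

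The bound $\mu|I_j|/4$ is of larger order than the error in (6). So $\bar s_{j+1}$ has constant sign on $I_{j+1}$, with modulus at least

$$m_{j+1}=\min\bigl(c/\log^2t,\ t^{1/(6K)}m_j\bigr).$$

Since $t^{2/3}m_0>1$, we reach $m_{4K}\ge c/\log^2t$. The last term of (4) then exceeds $1/2$ on $I_{4K}$. The means (4) sum to at least $ct/\log^2t$, which is more than required.

It remains to pass through the amplifier. Each $\Theta_j$ is nonincreasing, and $\Theta_{j+1}\le\min(1,\beta_t\Theta_j)$ for large $t$. Suppose the belief about the input of $g_{j+1}$ is eventually at least $c\Theta_j$. Then the mean of $g_{j+1}$ is eventually at least $c'\Theta_{j+1}$, and (6) gives $\bar g_{j+1}\ge c''\Theta_{j+1}$ eventually. Since $\Theta_{2K}=1$, induction shows that $\liminf\bar g_{2K}>0$. Hence the mean of $g$ tends to one, and so does $\bar g$. ∎

We next show that the ring cannot settle once the amplifier is saturated. The usual theorems on unstable points do not apply directly, since the vector field changes with $t$ and tends to a discontinuous limit. Write $|\cdot|$ for the maximum norm.

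**Lemma 4.** *Suppose that $p(1)$ is uniform or that $t\sigma_t\to\infty$. There is an absolute constant $\rho\in(0,1/10)$ such that, almost surely, $|\bar r(t)|>\rho$ infinitely often.*

**Proof.** In this proof $c,C$ are absolute constants, and $o(1)$ terms are deterministic. Let $Z_j=t\bar r_j(t)$, and extend the indices by $Z_{j+4}=-Z_j$. Sums over $j$ run from 1 to 4. Put

$$\lambda=\beta_t/t,\qquad\ell=1+1/\lambda,\qquad\varphi_j=\tanh(\lambda Z_j),\qquad\omega=|Z|\tanh(\lambda|Z|).$$

By hypothesis, either $Z$ is an integer vector or $\lambda\to0$. We work at large times at which

$$\bar g\ge9/10,\qquad|Z|\le\rho t. \tag{9}$$

The next value of $Z$ is $Z+r$. Given the past, the $r_j$ are independent with means $\mu_j=\varphi_{j-1}$, except that $\mu_1=(1-\pi)\varphi_0$, where $0\le\pi\le e^{-\beta_t/2}$ by (5). Let $\mathcal D=\sum_j\varphi_{j-1}\partial/\partial Z_j$, and let $E$ denote conditional expectation. We build a function with positive drift from three terms.

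*Step 1: a quadratic form.* Let $V_0=\sum_jZ_jZ_{j+1}$. Then $D:=\mathcal DV_0=D_1+D_2$, where

$$D_j=\varphi_j(Z_j+Z_{j+2})+\varphi_{j+2}(Z_{j+2}-Z_j).$$

Let $a\ge b$ be the moduli of $Z_j,Z_{j+2}$ in decreasing order, and put $f_a=\tanh\lambda a$, $f_b=\tanh\lambda b$. Concavity gives $af_b\ge bf_a$, and hence

$$D_j\ge a(f_a-f_b)+b(f_a+f_b)\ge0. \tag{10}$$

We claim that

$$D\ge c\min(\omega,\ell),\qquad D\ge\sum_j\varphi_j^2,\qquad D\ge c\min(1,\lambda|Z|^2). \tag{11}$$

For the first bound, use the pair with $a=|Z|$. If $\lambda a\le1$, then $f_a-f_b\ge c\lambda(a-b)$, and (10) is at least $c\omega$. If $\lambda a>1$, the cases $\lambda b\ge\frac12$ and $\lambda b<\frac12$ both give $D\ge c/\lambda$, which suffices when $\lambda\le1$. When $\lambda>1$, $Z$ is an integer vector. Then $b=0$ gives $D\ge\omega$, and $b\ge1$ gives $D\ge\tanh1\ge c\ell$.

For integer $Z$ the second bound is immediate from (10). For small $\lambda$ it follows from $\sum\varphi_j^2\le4\lambda\min(\omega,\ell)$. The third follows from the first, because $\omega\ge c\min(|Z|,\lambda|Z|^2)$, and $0<|Z|<1$ is possible only when $\lambda\le1$.

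With $\mu_5=-\mu_1$, the Cauchy–Schwarz inequality gives $|\sum\mu_j\mu_{j+1}|\le\sum\mu_j^2/\sqrt2$. Also $\omega\le\beta_t|Z|^2/t$. Therefore

$$E\,V_0(Z+r)-V_0(Z)\ge D-2\pi\omega-D/\sqrt2\ge D/4-o(1)|Z|^2/t. \tag{12}$$

*Step 2: a correction where $D$ is small.* Let $H=H_0/\|Z\|$ with $H(0)=0$, where

$$H_0=\sum_j(3Z_{j-1}^2+Z_j^2)Z_jZ_{j+1}.$$

This function $H$ is homogeneous of degree three, and its second derivatives are $O(|Z|)$. We claim that

$$\mathcal DH\ge|Z|(c\omega-CD). \tag{13}$$

Replace $(Z,\varphi)$ by $(z,\psi)=(Z/|Z|,\ \varphi/\tanh(\lambda|Z|))$, and take the closure of the set of all such pairs. On this compact set $z_j\psi_j\ge z_j^2$ by concavity, and $D_j\ge|z_jz_{j+2}|$ by (10). By homogeneity and compactness, it suffices to show that $\mathcal DH>0$ at the points of this set where $D=0$.

At such a point $z_1z_3=z_2z_4=0$. After a shift of indices, $z_3=z_4=0$. Then $D_2=0$ gives $z_2\psi_4=z_2\psi_2$. Using this identity, we find

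$$H_0=z_1^3z_2,\qquad\mathcal DH_0=z_1^3\psi_1+z_2^3\psi_2,\qquad\tfrac12\mathcal D\|z\|^2=z_2\psi_1-z_1\psi_4 .$$

Consequently

$$\|z\|^3\,\mathcal DH=z_1^5\psi_1+(z_1^4+z_1^2z_2^2+z_2^4)\,z_2\psi_2\ge z_1^6+z_2^6>0,$$

which proves (13). Taylor's formula and (9) now give

$$E\,\frac{H(Z+r)}{t+1}-\frac{H(Z)}t\ge\frac{c\,\omega|Z|}t-C\rho D-(C\rho+o(1))\Bigl(1+\frac{|Z|^2}t\Bigr). \tag{14}$$

*Step 3: a correction near the origin.* Let $\chi_\ell(z)=-\ell^2/(\ell+z^2)$. Its $i$th derivative is $O(\ell^{1-i/2})$. Since $r_2=\pm1$, the expected increment of $\chi_\ell(Z_2)$ at fixed $\ell$, with $z=Z_2$, is

$$\Bigl[\tfrac12\chi_\ell(z+1)+\tfrac12\chi_\ell(z-1)-\chi_\ell(z)\Bigr]+\tfrac12\varphi_1\Bigl[\chi_\ell(z+1)-\chi_\ell(z-1)\Bigr].$$

The first bracket is even and bounded, has second derivative $O(1/\ell)$, and equals $\ell/(\ell+1)\ge\frac12$ at zero. So it is at least $\frac12-C\min(1,\lambda|Z|^2)$. The second bracket is $O(\min(|z|,\sqrt\ell))$, so the second term is $O(\min(\omega,\ell))$. By (11), there is an absolute constant $C_1\ge1$ such that

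$$E\,\chi_\ell(Z_2+r_2)-\chi_\ell(Z_2)\ge\tfrac12-C_1D. \tag{15}$$

In one play $\ell$ increases by at most $\sigma_t$, and $-1\le\partial\chi_\ell/\partial\ell\le0$. Updating $\ell$ therefore lowers $\chi_\ell$ by at most $\sigma_t$.

*Step 4: escape.* Put $\theta=1/(8C_1)$ and

$$V(t)=V_0(Z)+\theta\chi_\ell(Z_2)+\Gamma H(Z)/t.$$

We shall choose $\Gamma$ large, and then $\rho$ so that $\Gamma\rho$ is small. Let $\Delta$ be the increment of $V$ computed with $\ell$ held fixed, minus $\theta\sigma_t$. Then $V(t+1)\ge V(t)+\Delta$, and

$$|\Delta|\le C(|Z|+1),\qquad|V(t)|/t\le C|Z|^2/t+o(1). \tag{16}$$

Combining (12), (14) and (15) gives

$$E\Delta\ge\frac D{16}+\frac{c\Gamma\omega|Z|}t+\frac\theta4-\frac{C|Z|^2}t .$$

If $\lambda|Z|\ge1$, then $\omega\ge c|Z|$. Otherwise $D\ge c\omega\ge c'\beta_t|Z|^2/t$, and $\beta_t\to\infty$. So for large $t$,

$$E\Delta\ge\theta/4+(c\Gamma-C)|Z|^2/t. \tag{17}$$

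Put $\gamma=\theta/20$ and $v_t=V(t)/(\gamma t)$. Then $v_{t+1}\ge v_t+u$, where $u=(\Delta-V(t)/t)/(\gamma(t+1))$. By (16), $|u|\le C(|Z|+1)/t\le1$ when $\rho$ is small.

The function $\Phi(v)=\sqrt{1+v^2}-v$ is positive and decreasing, with $|\Phi'|=\Phi/\sqrt{1+v^2}$ and $0<\Phi''\le2|\Phi'|$. Hence

$$\Phi(v_{t+1})\le\Phi(v_t)-|\Phi'(v_t)|(u-Cu^2).$$

If $\Gamma$ is a large enough absolute constant, (16) and (17) give, for large $t$,

$$\gamma(t+1)\,E(u-Cu^2)\ge\theta/5+4|V(t)|/t=4\gamma(1+|v_t|).$$

Thus $E\Phi(v_{t+1})\le\bigl(1-\frac4{t+1}\bigr)\Phi(v_t)$.

Start $t^2\Phi(v_t)$ at any large deterministic time and stop it when (9) first fails. It is a nonnegative supermartingale, so it is almost surely bounded. If (9) never failed, we would have $v_t\le Ct$, and so $t^2\Phi(v_t)\ge ct\to\infty$. Hence (9) almost surely fails at arbitrarily late times. By Lemma 3 its first inequality eventually holds, so its second fails infinitely often. ∎

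**Proof of Theorem 1.** The game is globally stable by Lemma 1. Consider a Nash equilibrium with $\bar g>4/5$. The third setting of $r_1$ has negative payoff, so it is not used. With the convention $\bar r_{j+4}=-\bar r_j$, optimality shows that $\bar r_j\ne0$ implies $\bar r_{j+1}=\operatorname{sgn}\bar r_j$. Four applications give a contradiction, so $\bar r=0$.

Every Nash equilibrium thus has $\bar g\le4/5$ or $\bar r=0$. By Lemmas 3 and 4, almost surely there are infinitely many $t$ with $\bar g(t)\ge9/10$ and $|\bar r(t)|>\rho$. At these times $\operatorname{dist}(p(t),\mathrm{NE})\ge\rho$. ∎

## 5. Convergence under Slower Cooling

Now take any finite game with a stable path. We use two published results.

*Wilkie's theorem.* The real field with exponentiation is o-minimal (Wilkie, 1996). In consequence, connected components of definable sets are definable, and definable functions of one variable are eventually differentiable and monotone (van den Dries, 1998). Their germs at $+\infty$ form an ordered field closed under differentiation.

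*Ax's theorem* (Ax, 1971, Theorem 3). Consider a differential field of characteristic zero with field of constants $\mathcal C$. Let $n\ge1$, and suppose that $z_j\ne0$ and $z_j'=y_j'z_j$ for $j=1,\dots,n$. If the $y_j$ are linearly independent over $\mathbb Q$ modulo $\mathcal C$, then $\mathcal C(y_1,\dots,y_n,z_1,\dots,z_n)$ has transcendence degree at least $n+1$ over $\mathcal C$.

**Lemma 5.** *The path $p^*(\beta)$ converges to a Nash equilibrium. If $R(\beta,p)$ is a real polynomial and $R(0,\cdot)$ is a nonzero constant, then there is an $n$ such that $|R(\beta,p^*(\beta))|\ge\beta^{-n}$ for all large $\beta$.*

**Proof.** The set $\{(\beta,p):\beta\ge0,\ p\in S,\ F(p,\beta)=0\}$ is definable. The graph of the path is connected and closed in this set, and it is open by the implicit function theorem. So the path is definable and has a limit. An action that is not a best reply at the limit has probability tending to zero, so the limit is a Nash equilibrium, as in Theorem 4 of BMRS.

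Let $\mathcal O$ be the ring of definable germs bounded in modulus by some power of $\beta$. Let $\mathfrak m$ be the ideal of those smaller in modulus than every negative power. Since germs are ordered, every element of $\mathcal O\setminus\mathfrak m$ is invertible in $\mathcal O$. So $\mathcal K=\mathcal O/\mathfrak m$ is a field containing $\mathbb R$.

Differentiation passes to $\mathcal K$. To see this, recall that derivatives eventually have constant sign. If $f'\notin\mathcal O$, integration shows that $f\notin\mathcal O$. If $f\to0$ and $f'\notin\mathfrak m$, integration from infinity shows that $f\notin\mathfrak m$. Finally, if $f'\in\mathfrak m$, then $f$ differs from its finite limit by an element of $\mathfrak m$. Thus $\mathcal K$ is a differential field whose constants are $\mathbb R$.

For each player $i$, choose an action $b$ whose probability is eventually maximal along the path. The germs

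$$z_{ia}=p^*_{ia}/p^*_{ib},\qquad y_{ia}=\beta\bigl(U_{ia}(p^*)-U_{ib}(p^*)\bigr)$$

belong to $\mathcal O$ and satisfy $z_{ia}'=y_{ia}'z_{ia}$. From now on we work with their images in $\mathcal K$. Let $\mathcal L$ be the subfield generated over $\mathbb R$ by the coordinates of $p^*$. It is also generated by the nonzero $z_{ia}$.

Among the $y_{ia}$ with $z_{ia}\ne0$, choose a maximal family $y_1,\dots,y_m$ that is linearly independent over $\mathbb Q$ modulo $\mathbb R$. Any other such $y$ satisfies a relation $n_0y-\sum n_jy_j\in\mathbb R$, with integers $n_j$ and $n_0\ne0$. The corresponding product $z^{n_0}\prod z_j^{-n_j}$ has derivative zero, so it is real. Hence $\mathcal L$ has transcendence degree at most $m$.

Suppose $\beta$ were algebraic over $\mathcal L$. Since $y_j\in\beta\mathcal L$, the $y_j$ and $z_j$ together would generate a field of transcendence degree at most $m$. For $m\ge1$ this contradicts Ax's theorem. For $m=0$, $\beta$ would be algebraic over $\mathbb R$, although no nonzero real polynomial in $\beta$ lies in $\mathfrak m$. So $\beta$ is transcendental over $\mathcal L$.

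The polynomial $R(\cdot,p^*)$ over $\mathcal L$ has a nonzero constant term, so it does not vanish at $\beta$. This says that the germ $R(\beta,p^*(\beta))$ is not in $\mathfrak m$. ∎

Write $J(\beta)=J(p^*(\beta),\beta)$. By stability, the equation

$$J^{\mathsf T}\Sigma+\Sigma J=-I \tag{18}$$

has a unique solution $\Sigma(\beta)$, which is symmetric and positive definite. Matrix norms below are Euclidean operator norms.

**Lemma 6.** *There is a function $B(\beta)=C(1+\beta)^n$, with $C\ge4$ and $n\ge1$, that bounds the norms of $\Sigma$, $\Sigma^{-1}$, $d\Sigma/d\beta$ and $dp^*/d\beta$. It also bounds the first two $p$-derivatives of $F$ within distance one of $S$.*

**Proof.** At an equilibrium,

$$\nabla\Pi_{ia}=\beta p_{ia}\Bigl(\nabla U_{ia}-\sum_bp_{ib}\nabla U_{ib}\Bigr).$$

So $J(\beta)$ equals $-I$ plus $\beta$ times a matrix of polynomials in $p^*(\beta)$. The determinant of the linear operator in (18) is therefore a polynomial of the kind covered by Lemma 5. By stability it never vanishes on the path. By Cramer's rule, the inverse operator, and hence $\Sigma$, is polynomially bounded.

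Equation (18) gives $\|v\|^2=-2v^{\mathsf T}\Sigma Jv$ for all $v$. So $\|J^{-1}\|\le2\|\Sigma\|$ and $\|\Sigma^{-1}\|\le2\|J\|$. The formula $dp^*/d\beta=-J^{-1}\partial F/\partial\beta$ and the derivative of (18) give the next two bounds. The derivatives of $F$ are $O((1+\beta)^2)$. ∎

**Proof of Theorem 2.** The first assertion is in Lemma 5. Take $\varepsilon=1/(12n)$, with $n$ from Lemma 6. Let $\beta_t=1/(M\sigma_t)$, where $M\ge1$. For large $t$, with constants independent of $M$,

$$B(\beta_t)\le C(\log t)^{1/12},\qquad0\le\beta_{t+1}-\beta_t\le\frac{C\beta_t}{t\log t}. \tag{19}$$

Let

$$R_t=\sum_{i\ge t}\frac{d(i)-\Pi(p(i),\beta_i)}{i+1}.$$

This is the tail of a convergent martingale. Azuma's inequality gives $\Pr(\|R_t\|>t^{-1/3})\le Ce^{-ct^{1/3}}$. So the event that $\|R_t\|\le t^{-1/3}$ for all $t\ge T$ has probability tending to one as $T\to\infty$, uniformly in $M$ and $p(1)$. We work on this event. The corrected beliefs $q_t=p(t)+R_t$ satisfy

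$$q_{t+1}=q_t+F(p(t),\beta_t)/(t+1).$$

Define $W(q,\beta)=B(\beta)^7e^{\mathsf T}\Sigma(\beta)e$, where $e=q-p^*(\beta)$. Suppose that $W(q_t,\beta_t)\le1$, and write $B=B(\beta_t)$. Then $\|e\|\le B^{-3}$, and $F(p(t),\beta_t)$ differs from $Je$ by at most $B\|e\|^2+Bt^{-1/3}$. By (18),

$$2e^{\mathsf T}\Sigma F(p(t),\beta_t)\le-\tfrac12\|e\|^2+t^{-1/3}.$$

Since $\|e\|^2\ge e^{\mathsf T}\Sigma e/B$, it follows that

$$W(q_{t+1},\beta_t)\le1-\frac1{2B(t+1)}+CB^8t^{-4/3}.$$

For bounded $q$ we have $|\partial W/\partial\beta|\le CB(\beta)^9$. With (19), this gives

$$W(q_{t+1},\beta_{t+1})\le1-\frac1{2B(t+1)}+\frac{CB^{10}}{t\log t}.$$

Since $B^{11}=o(\log t)$, the right side is at most one for all $t\ge T$, provided $T$ exceeds a bound independent of $M$. So if $W(q_T,\beta_T)\le1$, this inequality persists, and

$$\|p(t)-p^*(\beta_t)\|\le B(\beta_t)^{-3}+t^{-1/3}\to0 .$$

It remains to start the induction. The point $p^*(0)$ is the uniform profile. Under uniformly random play, $p(T)\to p^*(0)$ in probability as $T\to\infty$, uniformly in $p(1)$. For fixed $T$, as $M\to\infty$, we have $\beta_T\to0$, and the law of the first $T$ plays tends to that of uniformly random play. Choosing first $T$ and then $M$ large therefore makes the probability that both the noise bound and $W(q_T,\beta_T)\le1$ hold as close to one as desired. ∎
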